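# A Birthday Law for Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling imitates Thompson sampling with a fixed collection of $M$ perturbed models. Its known guarantees require at least as many models as unknown parameters, though it is often run with far fewer. This paper determines what the algorithm does with few models on a bandit with $K$ independent Gaussian arms. It tries about $\sqrt{KM}$ arms, commits to one of rank about $\sqrt{K/M}$, and then earns $\sqrt{\log (KM)}+o(1)$ per period. We derive limit laws for this behavior. They show that the number of models needed to stay within $\epsilon$ per period of Thompson sampling at every horizon is asymptotic to $e^{\epsilon^2+\gamma-1}Ke^{-2\epsilon\sqrt{2\log K}}$, where $\gamma$ is Euler's constant. Over horizons between roughly $\sqrt K$ and $K$, a small ensemble is asymptotically Bayes optimal while Thompson sampling earns almost nothing. The law persists in noiseless linear bandits with random actions, down to dimension about $\sqrt{KM}$.

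## 1 Introduction

Thompson sampling [15] explores by acting greedily on a fresh posterior sample in each period. Ensemble sampling, introduced by Lu and Van Roy [9], replaces these samples with $M$ persistent models. Each model is fit to its own prior draw and its own perturbed copy of the data. The cost of the method is proportional to $M$, so it matters what a given number of models achieves.

Existing analyses address large ensembles. The comparison with Thompson sampling claimed in [9] was withdrawn in an erratum. Qin, Wen, Lu and Van Roy [12] proved a Bayesian bound in its place. On $K$ independent arms and over $T$ periods, its approximation error falls to $\epsilon$ per period once $M$ is of order $\epsilon^{-2}K\log K\log(TM)$. For inflated versions of the algorithm in dimension $N$, frequentist guarantees hold with order $K\log T$ models [8] or $N\log T$ models [6, 7]. Order $N\log N+N\log\log T$ suffices if the ensemble is occasionally redrawn [5]. In the other direction, Janz, Akhavan and Szepesvári [6] show that $N/2$ models can incur linear regret on the Euclidean ball. None of these results describes how well an ensemble performs on independent arms when $M<K$.

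An experiment in [9] suggests that this regime deserves study. Figure 1(b) of that paper plots the number of models needed to come within $\epsilon$ of Thompson sampling on independent Gaussian arms, and the authors observe that it appears to grow sublinearly in $K$. We ask what law lies behind that curve and, more generally, where an ensemble with fewer models than arms ends up.

The answer takes the form of a birthday problem. Each model works down the list of arms that its prior draw favors. The search stops soon after it meets an arm that is near the top both of some model's list and of the true ranking. Such a coincidence first occurs after about $\sqrt{KM}$ pulls. We make this precise enough to obtain the required ensemble size with its leading constant. The size is indeed sublinear, although it is $K^{1-o(1)}$. For this bandit, the guarantee improves on [12] in three ways: it uses $o(K)$ models, the number does not depend on the horizon, and the comparison is with the actual regret of Thompson sampling rather than an upper bound on it.

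Our analysis draws on several earlier ideas. We index noise by action counts, as in [9]. We summarize each arm by a running minimum, in the manner of Weber's prevailing charge [17]. Bayati, Hamidi, Johari and Khosravi [1] analyzed greedy play through the probability that a random walk never falls below a level, and a similar estimate appears here. It is also known that Thompson sampling overexplores when arms are plentiful, and that subsampling or satisficing helps [1, 14]. We show that a finite ensemble subsamples automatically, and we determine by how much.

## 2 Problem formulation

An agent has a set $\mathcal A$ of $K$ actions, or arms. Arm $a$ has an unknown mean reward $\theta_a$. At each time $t=0,1,\dots$ the agent pulls an arm $A_t$ and observes a reward. For a policy $\pi$, let
$$\mathrm{Reward}(T,\pi)=\frac1T\,\mathbb E\sum_{t=0}^{T-1}\theta_{A_t},\qquad \mathrm{Regret}(T,\pi)=T\Big(\mathbb E\max_a\theta_a-\mathrm{Reward}(T,\pi)\Big).$$
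Expectations integrate over the prior. The *rank* of $a$ is $|\{a':\theta_{a'}\ge\theta_a\}|$. We study two examples.

**Example 1 (independent arms).** The means $\theta_a$ are i.i.d. $N(0,1)$. A pull of $a$ returns $\theta_a$ plus independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. The experiment in [9] has $\sigma=1$.

**Example 2 (random actions).** The $K$ actions are i.i.d. $N(0,I_N/N)$ vectors, known to the agent. The parameter $\theta\sim N(0,I_N)$ is independent of them. A pull of $a$ returns $\theta_a=\theta^\top a$ without noise.

All limits are taken as $K\to\infty$. The quantities $M$, $N$ and $T$ may depend on $K$, and other parameters are fixed. We write $\bar\Phi$ for the standard normal upper tail and set
$$\ell=\log K,\qquad \eta_K=\frac{\log\ell}{\sqrt\ell}.$$

## 3 Algorithms

Thompson sampling, $\pi^{\rm TS}$, pulls each arm with the posterior probability that it is optimal. Ensemble sampling, $\pi^{\rm ES}$, draws an independent uniform index $m_t\in\{1,\dots,M\}$, pulls the arm that model $m_t$ values most, and updates every model.

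In Example 1, model $m$ starts from prior draws $\xi_{a,m}\sim N(0,\lambda^2)$. It fits the rewards by regularized least squares after adding $N(0,\rho^2\sigma^2)$ perturbations. Its value for arm $a$ after $n$ pulls of that arm is $V_{a,m}(0)=\xi_{a,m}$ and, for $n\ge1$,
$$V_{a,m}(n)=\frac{\sigma^2\xi_{a,m}+n\theta_a+\sigma W_a(n)+\sigma\rho\,\tilde W_{a,m}(n)}{\sigma^2+n}.\tag{1}$$
Here $W_a$ and $\tilde W_{a,m}$ are random walks with $N(0,1)$ steps, which accumulate observation noise and perturbations. All means, draws, walks and indices are independent.

The algorithm of [9] has $\lambda=\rho=1$, and we call it *standard*. The scale of the prior draws is often tuned in practice [2, 10], so our first theorem allows any $\lambda\ge1$ and $0\le\rho\le\lambda$.

In Example 2 we use the zero-noise limit of the standard algorithm. Model $m$ starts from an independent $\tilde\theta_{0,m}\sim N(0,I_N)$. After a set $S$ of actions has been tried, it equals
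$$\tilde\theta_{0,m}+P_S(\theta-\tilde\theta_{0,m}),\tag{2}$$
where $P_S$ is the orthogonal projection onto the span of $S$.

In both examples the algorithm eventually pulls a single arm $A_\infty$ forever (Lemma 8). Let $D$ be the number of distinct arms it ever tries.

## 4 Analysis of ensemble sampling for independent arms

Define a level $x$ and a search length $n_*$ by
$$KM\,\bar\Phi(x/\lambda)\,\bar\Phi(x)=1,\qquad n_*=1/\bar\Phi(x).$$
At level $x$, we expect exactly one pair $(a,m)$ for which both $\xi_{a,m}$ and $\theta_a$ exceed the level. For the standard algorithm, $n_*=\sqrt{KM}$. In general, for $M\le K$, the estimate $\bar\Phi(y)\asymp e^{-y^2/2}/y$ gives
$$\log n_*=\frac{\lambda^2}{1+\lambda^2}\log(KM)+O(\log\ell),\qquad x=\sqrt{2\log n_*}+O(\eta_K).$$
We call the ensemble *small* if $n_*\le K/\ell^{40}$. For the standard algorithm this means $M\le K/\ell^{80}$. We have not optimized powers of $\ell$.

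**Theorem 3.** *In Example 1, uniformly over $M\ge1$,*
$$\mathbb E\,\theta_{A_\infty}=\min\left\{\sqrt{\frac{2\lambda^2}{1+\lambda^2}\log(KM)},\ \sqrt{2\log K}\right\}+O(\eta_K).$$
*If the ensemble is small, then $n_*/\ell\le D\le2\ell^2n_*$ with probability tending to one, and $\mathrm{Reward}(T,\pi^{\rm ES})=x+O(\eta_K)$ uniformly over $T\ge\ell^3n_*$.*

The best arm has mean about $\sqrt{2\log K}$. A single standard model therefore attains a fraction $1/\sqrt2$ of the optimum, and closing the remaining gap takes $K^{1-o(1)}$ models. With prior scale $\lambda$ it takes $K^{1/\lambda^2+o(1)}$ models, so doubling the scale replaces the required size by its fourth root. The noise level and the reward perturbations affect only the error term.

For the standard algorithm we obtain exact limits. Suppose that $\log M/\log K\to\mu\in(0,1]$, and set
$$\nu=\frac{\sigma^2(1-\mu)}{2\mu},\qquad k=\lfloor\nu\rfloor,\qquad\kappa=\binom{2k}{k}4^{-k}.$$

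**Theorem 4.** *In Example 1, let the ensemble be standard and small, and suppose that $\nu$ is not a positive integer. Let $H$ satisfy $\mathbb P(H>s)=e^{-\kappa s^2}$ for $s\ge0$, and let $X$ be independent and uniform on $[0,1]$. Then:*

*(a) In distribution,*
$$\left(\frac{D}{\sqrt{KM}},\ \frac{\mathrm{rank}(A_\infty)}{\sqrt{K/M}}\right)\longrightarrow\big(H,\ H\min\{1,2X\}\big).$$

*(b) The limiting reward is*
$$\mathbb E\,\theta_{A_\infty}=x+\frac{1+\gamma+\log\kappa+o(1)}{2x}.$$

*(c) For fixed $s>0$ and $T=\lceil s\sqrt{KM}\rceil$,*
$$\frac{\mathrm{Reward}(T,\pi^{\rm ES})}{\sqrt{\log(KM)}}\longrightarrow\frac1s\int_0^s\big(1-e^{-\kappa u^2}\big)\,du.$$

*If $\sigma=0$, these conclusions hold with $\kappa=1$ for every sequence of small standard ensembles.*

The variable $H$ has the Rayleigh law of the classical birthday problem. The constant $\kappa$ is the probability that the model which discovers a good arm keeps favoring it through $k$ noisy observations. After that, other models favor the arm as well.

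Part (b) is accurate enough to determine the ensemble size. For $\epsilon>0$, let
$$M_\epsilon(K)=e^{\epsilon^2+\gamma-1}\,K\exp\big(-2\epsilon\sqrt{2\log K}\big).$$

**Theorem 5.** *Consider the standard algorithm in Example 1, and fix $\epsilon,\alpha>0$. For all sufficiently large $K$:*

*(a) If $\alpha<1$ and $M\le\alpha M_\epsilon(K)$, then $\lim_{T\to\infty}\mathrm{Regret}(T,\pi^{\rm ES})/T>\epsilon$.*

*(b) If $\alpha>1$ and $M=\lceil\alpha M_\epsilon(K)\rceil$, then for every $T\ge1$,*
$$\mathrm{Regret}(T,\pi^{\rm ES})\le\mathrm{Regret}(T,\pi^{\rm TS})+\epsilon T.$$

Thompson sampling has regret $o(T)$ for fixed $K$ [13]. Hence the least $M$ for which the inequality in (b) holds is $(1+o(1))M_\epsilon(K)$, whether we require it at all horizons or only at all large ones. This gives the growth of the long-horizon version of the curve in Figure 1(b) of [9].

At shorter horizons, the tendency to stop searching is an advantage.

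**Corollary 6.** *In Example 1, let $\ell^3\sqrt K\le T\le K/\ell^{37}$. The standard algorithm with $M=\lfloor T^2/(K\ell^6)\rfloor$ has $\mathrm{Reward}(T,\pi^{\rm ES})\ge\sqrt{2\log T}-O(\eta_K)$. Every policy has $\mathrm{Reward}(T,\pi)\le\sqrt{2\log T}$, and $\mathrm{Reward}(T,\pi^{\rm TS})\to0$.*

The appendix contains full proofs. We outline the main argument here.

*Sketch of Proof.* Assign to each arm the index
$$G_a=\inf_{n\ge0}\max_mV_{a,m}(n).$$
However often $a$ is pulled, some model values it at $G_a$ or more. Call the selected model's value for the pulled arm its *bid*.

Almost every arm that a model tries disappoints it at once and attracts no other model. Bids therefore decline on a nearly deterministic schedule, reaching level $y$ at about time $KM\bar\Phi(y/\lambda)$. The decline ends at $G^*=\max_aG_a$. Just below that level, the arm with the largest index is pulled repeatedly until every model knows its mean, which prevents bids from falling further.

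This reduces the interacting system to the maximum of $K$ independent indices. For $G_a>y$ to hold, $\theta_a$ and some draw $\xi_{a,m}$ must both exceed $y$, and the arm must survive the noise. In the setting of Theorem 4, this has probability about $\kappa M\bar\Phi(y)^2$. Poisson approximation then gives the limit laws. ∎

## 5 Analysis of ensemble sampling for random actions

In a linear bandit with $N\ll K$, each observation is informative about every action. One might expect the ensemble to benefit. The next result shows that the limit law is unchanged until the dimension falls to about the search length.

**Theorem 7.** *Consider Example 2.*

*(a) If $M\le K/\ell^{80}$ and $N\ge\ell^{13}\sqrt{KM}$, then the convergence in Theorem 4(a) holds with $\kappa=1$.*

*(b) If $M,N\ge\ell^4$, then $\mathrm{rank}(A_\infty)\le C\ell(1+N/M)$ with probability tending to one, for an absolute constant $C$.*

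For $\ell^4\le M\le K/\ell^{80}$ and $\ell^4\le N=o(\sqrt{KM}/\ell)$, part (b) gives rank $o(\sqrt{K/M})$. For these ensemble sizes, the dimension requirement in (a) is therefore sharp up to logarithmic factors.

As an illustration of (a), take $N=K^{3/4}$ and $M=K^{1/4}$. Any $N$ distinct pulls would determine $\theta$. The ensemble nevertheless stops after trying about $K^{5/8}$ actions, and settles on one of rank about $K^{3/8}$.

## 6 Conclusion

With fewer models than arms, ensemble sampling behaves like a search over a random subsample whose size is the geometric mean of $K$ and $M$. This determines its permanent loss relative to Thompson sampling and explains its advantage over short horizons. The ensemble size and prior scale thus play the role of the explicit subsampling parameter in [1].

Our results are asymptotic and should not be read as numerical predictions at the problem sizes simulated in [9]. Theorem 7 is proved only without observation noise. With noise, later observations move the values of actions already tried, and controlling that effect remains open.

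## References

[1] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

[2] V. Dwaracherla, Z. Wen, I. Osband, X. Lu, S. M. Asghari, and B. Van Roy. Ensembles for uncertainty estimation: Benefits of prior functions and bootstrapping. arXiv:2206.03633, 2022.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[4] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21, 1995.

[5] T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

[6] D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

[7] D. Janz, A. E. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. In *NeurIPS*, 2024.

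[8] H. Lee and M. Oh. Improved regret of linear ensemble sampling. In *NeurIPS*, 2024.

[9] X. Lu and B. Van Roy. Ensemble sampling. In *NIPS*, 2017. Erratum in arXiv:1705.07347.

[10] I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. In *NeurIPS*, 2018.

[11] J. Pickands III. Moment convergence of sample extremes. *Annals of Mathematical Statistics*, 39, 1968.

[12] C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. In *NeurIPS*, 2022.

[13] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39, 2014.

[14] D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47, 2022.

[15] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

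[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[17] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

## A Proof of Theorem 3

Throughout the appendix, $K$ is large and $c,C$ are positive constants that depend only on the fixed parameters. We repeatedly use
$$y\le-(\log\bar\Phi)'(y)\le y+1/y\qquad(y>0).\tag{3}$$
For $y\asymp\sqrt\ell$, this has two consequences. Multiplying $\bar\Phi(y)$ by $\ell^{O(1)}$ moves $y$ by $O(\eta_K)$. Multiplying $y$ by a constant greater than one multiplies $\bar\Phi(y)$ by at most $K^{-c}$.

Write $U_a(n)=\max_mV_{a,m}(n)$, $G_a=\inf_nU_a(n)$ and $G^*=\max_aG_a$. Since $V_{a,m}(n)\to\theta_a$ almost surely, we have $G_a\le\min\{\theta_a,U_a(0)\}$.

**Lemma 8.** *In both examples, $A_t$ is almost surely eventually equal to a single arm $A_\infty$. In Example 1, $\theta_{A_\infty}\ge G^*$.*

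*Proof.* The means are distinct, and every model's value for an arm pulled infinitely often converges to that arm's mean. If two arms were pulled infinitely often, all models would eventually prefer the better one, a contradiction.

In Example 1, let $n_a$ be the final count of $a\ne A_\infty$. Each model selects $A_\infty$ infinitely often, so $V_{a,m}(n_a)\le\theta_{A_\infty}$ for every $m$. Hence $G_a\le\theta_{A_\infty}$. The same inequality holds for $a=A_\infty$. ∎

Until the last paragraph of this section, assume that the ensemble is small. Since $\bar\Phi(x/\lambda)\ge\bar\Phi(x)$, we have $n_*\ge\sqrt{KM}$. Thus $x\asymp\sqrt\ell$ and
$$r:=n_*/M=K\bar\Phi(x/\lambda)\ge K/n_*\ge\ell^{40}.$$
Set
$$w=\lceil r/\ell\rceil,\quad I=\lceil\ell^3\rceil,\quad J=(I+7)w,\quad b=w\ell^{-13},\quad\delta=\ell^{-4},\quad n_0=\lceil\ell^{10}\rceil.$$
Then $MJ\le2\ell^2n_*\le2K\ell^{-38}$. Define decreasing levels by $z_0=\infty$ and
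$$K\bar\Phi(z_i/\lambda)=iw\qquad(1\le i\le I+7),$$
and let $z=z_{I+7}$. By (3), for $i\ge1$ we have $z_i=x+O(\eta_K)$ and $z_i-z_{i+1}\ge c\ell^{-7/2}>4\delta$.

Let $Q_m(i)=\{a:\xi_{a,m}>z_i\}$. A member of $Q_m(i)$ is *private* if $\xi_{a,m'}\le z$ for all $m'\ne m$. Let $\mathcal E$ be the event that the following hold.

- **(E1)** $\max_a|\theta_a|\le3\sqrt\ell$, and $|V_{a,m}(n)-\theta_a|\le\delta$ for all $a,m$ and $n\ge n_0$.
- **(E2)** For all $m$ and $1\le i\le I+7$, the set $Q_m(i)$ has at most $(i+\frac13)w$ members and at least $(i-\frac13)w$ private members.
- **(E3)** For each $m$, at most $b$ pairs $(a,n)$ satisfy $1\le n<n_0$, $U_a(0)>z$ and $V_{a,m}(n)>z$.
- **(E4)** In any $s\ge Mb$ consecutive periods among the first $MJ$, each model is selected between $(1-\ell^{-4})s/M$ and $(1+\ell^{-4})s/M$ times.
- **(E5)** $G^*>z_I$.

**Lemma 9.** $\mathbb P(\mathcal E^c)\le K^{-3}$.

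*Proof.* The first part of (E1) fails with probability at most $K^{-7/2}$. We show that each other failure has probability smaller than any fixed power of $1/K$.

For the rest of (E1), $V_{a,m}(n)-\theta_a$ is centered Gaussian with variance at most $C/n$. A union bound gives $2KM\sum_{n\ge n_0}e^{-cn\delta^2}\le CK^2\ell^8e^{-c\ell^2}$.

The counts in (E2) are binomial with means $iw$ and $iw(1-J/K)^{M-1}\ge(i-\frac16)w$. By Chernoff's bound, each constraint fails with probability at most $e^{-cw/\ell^3}$. Similarly, each constraint in (E4) fails with probability at most $2e^{-cb\ell^{-8}}$. There are polynomially many constraints, and $w\ge\ell^{39}$.

For (E3), let $n\ge1$. Equation (1) gives $\mathrm{Var}\,V_{a,m}(n)\le\lambda^2$ and $\mathrm{Cov}(\xi_{a,m},V_{a,m}(n))\le\lambda^2\sigma^2/(\sigma^2+1)$. The average of these two variables therefore has variance at most $(1-c)\lambda^2$, and
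$$\mathbb P\big(\xi_{a,m}>z,\ V_{a,m}(n)>z\big)\le K^{-c}J/K.\tag{4}$$
The other models' draws are independent of $V_{a,m}(n)$, so
$$\mathbb P\big(U_a(0)>z,\ V_{a,m}(n)>z\big)\le(J/K)\big(K^{-c}+MJ/K\big).$$
For a given $m$, the number of arms that contribute a pair is thus binomial with mean at most $n_0J(K^{-c}+MJ/K)=O(w\ell^{-25})$. It exceeds $b/n_0\asymp w\ell^{-23}$ with probability at most $2^{-b/n_0}$. Each arm contributes fewer than $n_0$ pairs.

For (E5), we use the Sparre Andersen–Spitzer identity [3, XII.7]: any random walk $Z$ started at zero satisfies
$$\mathbb P\big(Z(n)>0\text{ for all }n\ge1\big)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(Z(n)\le0)}{n}\Big).$$
Take $y=z_I$ and $Z(n)=n/y+\sigma W_a(n)+\sigma\rho\tilde W_{a,m}(n)$, where $m$ is the model with the largest draw for $a$. Then $\mathbb P(Z(n)\le0)\le\min\{\frac12,Cy^2/n\}$, so $Z$ stays positive with probability at least $c/y$.

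If also $\xi_{a,m}>y$ and $\theta_a>y+2/y$, then (1) gives $V_{a,m}(n)\ge y+\min\{\xi_{a,m}-y,1/y\}$ for all $n$. These three events are independent. Moreover, $y\le x$ and $M\bar\Phi(y/\lambda)=MIw/K\in[\ell^2n_*/K,1]$. Therefore
$$\mathbb P(G_a>y)\ge\frac cy\cdot\frac{\ell^2n_*}{K}\cdot\frac1{n_*}\ge\frac{c\ell^{3/2}}{K}.$$
By independence across arms, (E5) fails with probability at most $e^{-c\ell^{3/2}}$. ∎

Since $\mathbb E\max_a\theta_a^2=O(\ell)$, the Cauchy–Schwarz inequality shows that $\mathcal E^c$ contributes $O(1/K)$ to any expected per-period reward. We use this without further comment.

The next lemma is deterministic. It allows a small error in maximization, which we will need for Theorem 7. Let $n_{t,a}$ be the number of pulls of $a$ before time $t$. The *bid* at time $t$ is $V_{A_t,m_t}(n_{t,A_t})$. An infinite action sequence is *$\delta$-greedy* if every bid is at least $\max_aV_{a,m_t}(n_{t,a})-\delta$.

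A pull is *fresh* if $n_{t,A_t}=0$, *early* if $1\le n_{t,A_t}<n_0$, and *late* otherwise. Finally, let
$$g_a=\frac{KM\,\bar\Phi(G_a/\lambda)}{n_*},\qquad g^*=\min_ag_a.$$

**Lemma 10.** *On $\mathcal E$, every $\delta$-greedy sequence has the following properties.*

*(a) All bids exceed $z$. At most $Mb$ pulls are early, and at most $MJ$ are fresh or early.*

*(b) The time $\tau$ of the first late pull, the number $D$ of fresh pulls, and the number of fresh or early pulls each equal $n_*(g^*+O(1/\ell))$.*

*(c) Every arm that receives a late pull satisfies $\theta_a\ge G_a>z$ and $g_a\le g^*+O(1/\ell)$.*

*Proof.* Divide time into epochs of $Mw$ periods. For $j\le I+3$, (E4) implies that each model is selected strictly between $(j-\frac13)w$ and $(j+\frac13)w$ times in the first $j$ epochs. While all bids exceed $z$, every pulled arm has $U_a(0)>z$, so (E3) allows each model at most $b$ early pulls. By (E5), there is an $i\in\{1,\dots,I\}$ with $z_i<G^*\le z_{i-1}$.

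*Step 1: for $j\le I+3$, all bids in the first $j$ epochs exceed $z_{j+2}$.* We argue by induction on time. Let $m$ be the selected model. Earlier bids exceed $z$, so no other model has made a fresh pull of a private member of $Q_m(j+1)$. There are at least $(j+\frac23)w$ such members, which is more than the number of times $m$ has been selected. One of them is therefore untried, and the bid exceeds $z_{j+1}-\delta>z_{j+2}$.

*Step 2: let $j\le I+6$. If all bids up to and including a late pull of $a$ exceed $z_j$, then $G_a>z_{j+1}$ and all later bids exceed $z_{j+1}$.* Arm $a$ has been pulled at each of the counts $0,\dots,n_0$, so $U_a(n)>z_j$ for $n\le n_0$. By (E1), $V_{a,m}(n)>z_j-2\delta$ for all $m$ and $n\ge n_0$. Hence $G_a\ge z_j-2\delta$, and every later bid exceeds $z_j-3\delta>z_{j+1}$.

*Step 3: a late pull occurs in the first $i+3$ epochs.* Suppose not. By Step 1, each model makes at most $b$ early pulls in these epochs. In the first $i+2$ epochs, model $m$ is selected more than $(i+\frac53)w>|Q_m(i+1)|+b$ times. It must therefore make a fresh pull with bid at most $z_{i+1}$. From then on, every untried arm has $\xi_{a,m}\le z_{i+1}+\delta$. This holds for every $m$, so in epoch $i+3$ any pull with bid above $z_i-\delta$ is early.

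Let $a^*$ attain $G^*$. Epoch $i+3$ contains more than $n_0$ disjoint intervals of length $\lceil2Mb\rceil$. Suppose that $a^*$ is not pulled during one of them. Then some fixed model values $a^*$ above $z_i$ throughout that interval. By (E4), this model is selected more than $b$ times there, and each of these pulls is early, which is impossible. So $a^*$ is pulled in every interval and receives a late pull, a contradiction.

*Step 4: conclusion.* By Steps 1 and 3, all bids through time $\tau$ exceed $z_{i+5}$. Step 2 shows that all bids at all times exceed $z_{i+6}$. A second application shows that every arm with a late pull has $G_a>z_{i+7}$.

Every fresh pull lies in some $Q_m(i+6)$, and at most $Mb$ pulls are early. Hence at most $(i+7)Mw\le MJ$ pulls are fresh or early.

If $\tau$ lies in epoch $j$, then Steps 1 and 2 give $G^*>z_{j+3}$. Thus $j\ge i-3$ and $\tau\ge(i-4)Mw$. Also $D\ge\tau-Mb$. All claims now follow from $(i-1)Mw\le n_*g^*<iMw$ and $Mw\le2n_*/\ell$. ∎

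We now prove the theorem. Define $x'$ by $\bar\Phi(x')=\ell^{-4}/n_*$, so that $x'=x+O(\eta_K)$. The probability that some arm has both $U_a(0)>z$ and $\theta_a>x'$ is at most $MJ\bar\Phi(x')\le2\ell^{-2}$. By Lemma 10, with probability $1-O(\ell^{-2})$,
$$\text{every arm that receives a late pull has }\theta_a=x+O(\eta_K).\tag{5}$$
These arms include $A_\infty$. With the bound on $|\theta_a|$ in (E1), this gives $\mathbb E\theta_{A_\infty}=x+O(\eta_K)$.

If $T\ge\ell^3n_*$, then on $\mathcal E$ at most $2T/\ell$ pulls are not late. They change the average reward by $O(\ell^{-1/2})$, which proves the finite-horizon claim.

Lemma 10(a) gives the upper bound on $D$. For the lower bound, let $y>x$ satisfy $\bar\Phi(y/\lambda)=\ell^{-1/2}\bar\Phi(x/\lambda)$. Then
$$\mathbb P(g^*<\ell^{-1/2})=\mathbb P(G^*>y)\le KM\bar\Phi(y/\lambda)\bar\Phi(x)=\ell^{-1/2},$$
and Lemma 10(b) applies.

Finally, suppose that the ensemble is not small. Let $M_0<M$ be the largest small size. The level $x$ increases with the ensemble size, so $n_*$ increases and $n_*/M$ decreases. Hence $n_*(M_0)\ge K/(2\ell^{40})$. Adding models can only increase $G^*$. Lemma 8 and (E5), applied to the first $M_0$ models, give $\mathbb E\theta_{A_\infty}\ge\sqrt{2\ell}-O(\eta_K)$. The matching upper bound is $\mathbb E\max_a\theta_a\le\sqrt{2\ell}$. In this range, the minimum in the theorem is also $\sqrt{2\ell}-O(\eta_K)$. ∎

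## B Proof of Theorem 4

Now $\lambda=\rho=1$, $n_*=\sqrt{KM}$ and $g_a=n_*\bar\Phi(G_a)$. When $\sigma=0$, take $k=0$. Define
$$u_a=n_*\bar\Phi(\theta_a),\qquad v_a=n_*\bar\Phi(U_a(0)),\qquad h_a=\max\{u_a,v_a\}\le g_a.$$
Since $M/n_*\le\ell^{-40}$, uniformly for $0<s,s'\le3\ell^3$,
$$\mathbb P(u_a\le s,\ v_a\le s')=\frac s{n_*}\Big(1-\big(1-s'/n_*\big)^M\Big)=(1-o(1))\frac{ss'}K.\tag{6}$$
This probability is also at most $ss'/K$.

Call arm $a$ *marked* if $W_a(n)+\tilde W_{a,m}(n)>0$ for $1\le n\le k$, where $m$ has the largest draw for $a$. Marks are independent of $(u_a,v_a)$. A walk with continuous symmetric steps stays positive for $k$ steps with probability $\binom{2k}k4^{-k}$ [3, XII.7], so each arm is marked with probability $\kappa$.

**Lemma 11.** *Uniformly for $1\le s\le\ell^3$, the following holds with probability $1-o(1)$ conditioned on $h_a\le s$: if $a$ is marked then $g_a\le(1+1/\ell)h_a$, and otherwise $g_a>s$.*

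*Proof.* If $\sigma=0$, every arm is marked and $g_a=h_a$. Let $\sigma>0$, drop the subscript $a$, and let model 1 have the largest draw.

Under the conditioning, (3) and (6) show that $\theta-x$ and $\xi_1-x$ tend to zero in probability. Given $\xi_1$, the other draws are independent standard normals conditioned to lie below it. Removing this last condition changes probabilities by at most $Ms/n_*=o(1)$, so we remove it.

For each $n$, the variable $Y(n)=\max_{m\ge2}(\sigma^2\xi_m+\sigma\tilde W_m(n))$ is a maximum of $M-1$ independent $N(0,\sigma^2(\sigma^2+n))$ variables. Since $\mu>0$, its ratio to $\sigma\sqrt{2(\sigma^2+n)\log M}$ leaves any fixed neighborhood of one with probability at most $K^{-c}$. Also, $|W(n)|\le\ell^{1/4}\sqrt n$ except with probability $2e^{-\sqrt\ell/2}$. Both estimates survive a union bound over $n\le n_0$.

We have $2\log M/x^2\to2\mu/(1+\mu)=\sigma^2/(\sigma^2+\nu)$. Thus, with probability $1-o(1)$, uniformly for $1\le n\le n_0$,
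$$(\sigma^2+n)\Big(\max_{m\ge2}V_m(n)-\theta\Big)=Y(n)+\sigma W(n)-\sigma^2\theta=\sigma^2x\left((1+o(1))\sqrt{\frac{\sigma^2+n}{\sigma^2+\nu}}-1\right).$$
For $k<n\le n_0$ this is positive, so $U(n)\ge\theta$. For $n>n_0$, (E1) gives $U(n)\ge\theta-\delta$. We may use (E1) under the conditioning because $\mathbb P(h\le s)\ge1/(2K)$.

For $1\le n\le k$ we have $n<\nu$, so models $2,\dots,M$ value the arm below $\theta-cx$. For these finitely many $n$,
$$U(n)=V_1(n)=x+\frac{\sigma\big(W(n)+\tilde W_1(n)\big)}{\sigma^2+n}+o(1)$$
with probability $1-o(1)$. The fractions have fixed continuous laws, so they are bounded away from zero in probability.

If the arm is unmarked, one fraction is negative. This rules out $g\le s$, which would require $G\ge x-O(\eta_K)$. If the arm is marked, all fractions are positive, and $U(n)\ge\theta$ for $1\le n\le k$ as well. Then $G\ge\min\{\theta,\xi_1\}-\delta$, and (3) gives $g\le e^{C\delta x}h\le(1+1/\ell)h$. ∎

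*Part (a).* By (6), the points $(u_a,v_a)$ of marked arms converge to a Poisson process of intensity $\kappa$ on $[0,\infty)^2$. In this process, the smallest value of $\max\{u,v\}$ has the law of $H$. It is attained at a unique point, and the next smallest value is strictly larger. Given $H$, the minimizing point is uniform on the two outer sides of $[0,H]^2$, so its first coordinate has the law of $H\min\{1,2X\}$.

For fixed $s\ge1$, the expected number of arms with $h_a\le s$ that violate the conclusion of Lemma 11 is $o(1)$. Also $g_a\ge h_a$ for all arms. Hence the two smallest values of $g_a$, jointly with $u_a$ at the minimizer, converge to their Poisson counterparts.

By Lemma 10(c), with probability tending to one the minimizer is the only arm that receives late pulls, and it is therefore $A_\infty$. Lemma 10(b) now gives
$$(D/n_*,\ u_{A_\infty})\longrightarrow(H,\ H\min\{1,2X\}).$$
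Since $K/n_*\to\infty$, we have $|\{a:u_a\le s\}|/(K/n_*)\to s$ in probability. By monotonicity, this convergence is locally uniform in $s$. The claim follows because $K/n_*=\sqrt{K/M}$.

*Part (b).* Let $A^-$ be the arm of lowest mean among those that receive late pulls. We prove the expansion for both $A_\infty$ and $A^-$. The two arms coincide with probability tending to one.

For $1\le s\le\ell^3$, Lemma 11 and (6) give $\mathbb P(g_a\le2s)\ge\kappa s^2/(2K)$. Hence $\mathbb P(g^*>2s)\le e^{-\kappa s^2/2}$. On $\mathcal E\cap\{g^*\le2s\}$, every arm with a late pull has $h_a\le g_a\le3s$. By (6), the probability that some arm has $v_a\le3s$ and $u_a<s^{-2}$ is at most $3/s$. Therefore
$$\mathbb P\big(s^{-2}\le u_{A_\infty}\le u_{A^-}\le3s\big)\ge1-C/s\qquad(1\le s\le\ell^3).\tag{7}$$

Let $F$ be the event in (7) with $s=\ell^3$, and let $A$ be either arm. On $F$, (3) gives $x(\theta_A-x)=-(1+o(1))\log u_A$ uniformly. By (7), the variables $\mathbb I(F)\log u_A$ are uniformly integrable. The complement of $F$ contributes $O(\ell^{-5/2})=o(1/x)$ to $\mathbb E|\theta_A-x|$.

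Since $\kappa H^2$ is a unit exponential, $\mathbb E\log H=-(\gamma+\log\kappa)/2$. Also $\mathbb E\log\min\{1,2X\}=-1/2$. Thus
$$\mathbb E\,\theta_A=x+\frac{1+\gamma+\log\kappa+o(1)}{2x}\qquad\text{for }A\in\{A_\infty,A^-\}.\tag{8}$$

*Part (c).* The event that the pull at time $t$ is a fresh pull of $a$ is independent of $\theta_a$. Fresh pulls therefore contribute zero expected reward. Early pulls contribute $O(\sqrt\ell\,Mb)=o(n_*)$.

By Lemma 10(b), the number of late pulls before $T$ is $n_*((s-g^*)^++O(1/\ell))$. Using (5) and the convergence of $g^*$ to $H$, the expected cumulative reward is $xn_*(\mathbb E(s-H)^++o(1))$. Finally, $\mathbb E(s-H)^+=\int_0^s(1-e^{-\kappa u^2})\,du$. ∎

## C Proofs of Theorem 5 and Corollary 6

**Lemma 12.** *In Example 1, for $T\le K$, every policy has $\mathrm{Reward}(T,\pi)\le\sqrt{2\log T}$, and $|\mathrm{Reward}(T,\pi^{\rm TS})|\le C\sqrt{T\ell/K}$.*

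*Proof.* List the arms in the order in which they are first pulled, appending those still untried at time $T$. The means in this list are i.i.d. $N(0,1)$. The policy pulls only arms among the first $T$, whose expected maximum is at most $\sqrt{2\log T}$.

The optimal arm is among the first $t$ in the list with probability $t/K$. Under Thompson sampling, $A_t$ and the optimal arm have the same conditional law given the history. So the pull at time $t$ is fresh with probability at least $1-t/K$. Fresh pulls contribute zero expected reward, and the Cauchy–Schwarz inequality gives $|\mathbb E\theta_{A_t}|\le C\sqrt{t\ell/K}$. ∎

In Corollary 6, we have $T/(2\ell^3)\le n_*\le T/\ell^3\le K/\ell^{40}$. The corollary therefore follows from Theorem 3 and Lemma 12.

We turn to Theorem 5. By Lemma 8 and dominated convergence, the limiting per-period regret is
$$\Lambda=\mathbb E\max_a\theta_a-\mathbb E\theta_{A_\infty}.$$
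Let $\bar\Phi(L)=1/K$, so that $L=\sqrt{2\ell}+o(1)$. The variable $L(\max_a\theta_a-L)$ converges to the Gumbel law together with its mean [11]. Thus $\mathbb E\max_a\theta_a=L+(\gamma+o(1))/L$.

If the ensemble is small and $\mu=1$, then $\kappa=1$ and $x/L\to1$. Theorem 4(b) gives
$$\Lambda=L-x-\frac{1-\gamma+o(1)}{2L}.\tag{9}$$
Suppose that $M=(\alpha+o(1))M_\epsilon(K)$, which is small and has $\mu=1$. Let $d=L-x$. Integrating (3) yields
$$Ld-\frac{d^2}2+o(1)=\log\frac{\bar\Phi(x)}{\bar\Phi(L)}=\frac12\log\frac KM=\epsilon L-\frac{\epsilon^2}2+\frac{1-\gamma-\log\alpha}2+o(1).$$
Since $d=o(L)$, it follows that $d\to\epsilon$, so the quadratic terms cancel. Substituting into (9),
$$\Lambda=\epsilon-\frac{\log\alpha+o(1)}{2L}.\tag{10}$$

*Part (a).* Suppose there were a sequence of counterexamples with $K\to\infty$. Pass to a subsequence on which $\log M/\log K$ converges. If the limit is below one, Theorem 3 gives $\Lambda\to\infty$. If the limit is one, (9) applies. Since $x$ increases with $M$, $\Lambda$ is then at least the right side of (10), which eventually exceeds $\epsilon$. Both cases give a contradiction.

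*Part (b).* First let $T\ge\ell^4n_*$. On $\mathcal E$, all but $2\ell^2n_*$ pulls have mean at least $\theta_{A^-}$. Hence
$$\mathrm{Reward}(T,\pi^{\rm ES})\ge\mathbb E\theta_{A^-}-O(\ell^{-3/2}).$$
By (8) and (10), $\mathrm{Regret}(T,\pi^{\rm ES})\le\epsilon T$. This suffices because the regret of Thompson sampling is nonnegative.

Now let $T<\ell^4n_*\le K\ell^{-36}$. Lemma 12 gives $\mathrm{Reward}(T,\pi^{\rm TS})=o(1)$ uniformly. It remains to show that $\mathrm{Reward}(T,\pi^{\rm ES})\ge-o(1)$ uniformly. Fresh pulls contribute zero in expectation, so we need only bound the loss from repeated pulls of arms with negative means.

On $\mathcal E$, an arm with negative mean receives at most $n_0$ pulls, by Lemma 10(c). If it is pulled twice, then by Lemma 10(a) it belongs to
$$B_m=\{a:\theta_a<0,\ \xi_{a,m}>z,\ U_a(1)>z\},$$
where $m$ is the model that first pulled it.

When $\theta_a<0$ and $m'\ne m$, the value $V_{a,m'}(1)$ is bounded above by a centered Gaussian that is independent of $\xi_{a,m}$ and has variance $(\sigma^4+2\sigma^2)/(\sigma^2+1)^2<1$. Together with (4), this gives
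$$\mathbb E|B_m|\le JK^{-c}(1+MJ/K)\le K^{-c+o(1)},$$
since $J\le2\ell^2\sqrt{K/M}=K^{o(1)}$. The indices $m_t$ are independent of these sets. The expected loss per period is therefore at most $3\sqrt\ell\,n_0\,\mathbb E|B_1|+O(1/K)=o(1)$. ∎

## D Proof of Theorem 7

*Part (a).* We show that the run is $\delta$-greedy for an instance of Example 1 with $\sigma=0$. Each estimate below holds with probability tending to one.

Let $\Theta$ be the $N\times(M+1)$ matrix with columns $\theta,\tilde\theta_{0,1},\dots,\tilde\theta_{0,M}$, and let $\Gamma=\Theta^\top\Theta/N$. All singular values of $\Theta$ lie within $\sqrt{M+1}+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [16, Corollary 5.35]. Hence $\|\Gamma^{1/2}-I_{M+1}\|\le C\sqrt{(M+\ell)/N}$.

Define $(\theta'_a,\xi'_{a,1},\dots,\xi'_{a,M})^\top=\Gamma^{-1/2}\Theta^\top a$. Given $\Theta$, these vectors are i.i.d. standard normal, so they define an exact instance of Example 1. A Gaussian union bound shows that every coordinate differs from the corresponding coordinate of $\Theta^\top a$ by at most $C\sqrt{\ell(M+\ell)/N}\le\delta/4$.

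Next we bound the correction in (2). Write $e_{S,m}=P_S(\theta-\tilde\theta_{0,m})$. Given the actions and a fixed $S$, the variable $\|e_{S,m}\|^2/2$ is chi-squared with at most $|S|$ degrees of freedom. A union bound over at most $M(K+1)^{MJ}$ pairs gives
$$\|e_{S,m}\|^2\le CMJ\ell\qquad\text{for all }m\text{ and all }|S|\le MJ.$$

For each action $a$, run the algorithm on $\mathcal A\setminus\{a\}$ with the same $\Theta$ and the same indices $m_t$. This run is independent of $a$ and passes through at most $K$ sets $S$. It agrees with the real run until $a$ is first selected. A Gaussian union bound over at most $K^3$ triples $(a,m,S)$ therefore applies to every action while it is untried. As long as the set $S$ of tried actions has at most $MJ$ members, it gives, for all $a\notin S$ and all $m$,
$$|a^\top e_{S,m}|\le C\sqrt{\ell/N}\,\|e_{S,m}\|\le C\ell^2\sqrt{n_*/N}\le\delta/4.$$
Every model values a tried action at exactly $\theta_a$. So while $|S|\le MJ$, all model values are within $\delta/2$ of those in the primed instance, and the pulls are $\delta$-greedy for that instance.

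Now work on the event $\mathcal E$ for the primed instance. If the run ever tried $MJ+1$ actions, its initial segment through that pull could be extended to a $\delta$-greedy sequence that contradicts Lemma 10(a). Hence the entire run is $\delta$-greedy.

The proof of Theorem 4(a) used the action sequence only through Lemma 10 and the existence of $A_\infty$. It therefore gives the limit law with ranks computed from $\theta'$. Since $|\theta_a-\theta'_a|\le\delta$ for all $a$ and $\delta x\to0$, the counting argument in that proof gives the same limit for ranks computed from $\theta$.

*Part (b).* We use a union bound in the style of sample compression [4]. Let $j=C_0\ell(1+N/M)$, where $C_0$ is a large constant. We may assume $j\le K/10$, since otherwise the claim is trivial. Define $y\in[1,\sqrt{2\ell}]$ by $K\bar\Phi(y)=j$.

Except with probability $2e^{-cN/\ell^2}$, we have $|\|\theta\|^2/N-1|\le1/\ell$. Given such a $\theta$, the number of actions with $\theta_a>y$ is binomial, with mean between $cj$ and $Cj$ by (3). This number is thus $O(j)$ with probability tending to one, and
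$$p:=\mathbb P\big(\max_a\theta_a\le y\big)\le2e^{-cN/\ell^2}+e^{-cj}.$$
It suffices to show that $\mathbb P(\theta_{A_\infty}\le y)\to0$.

For a fixed set $S$ of action labels, let $p_S=\mathbb P(\max_a\theta_a\le y\mid\mathcal A,(\theta_a)_{a\in S})$. Under this conditioning, the $M$ vectors in (2) are independent and each has the conditional law of $\theta$. For $f\in(0,1)$, the probability that $p_S\le f$ and all of these vectors value every action at most $y$ is therefore at most $f^M$.

Let $S_\infty$ be the final set of tried actions. If $\theta_{A_\infty}\le y$, then every final model values every action at most $y$. Both the models and $p_S$ depend on $S$ only through its span, and at most $N$ actions span $S_\infty$. Hence
$$\mathbb P(\theta_{A_\infty}\le y)\le(K+1)^Nf^M+\mathbb P(p_{S_\infty}>f).$$

The event $\{S_\infty=S\}$ is determined by $\mathcal A$, the rewards $(\theta_a)_{a\in S}$, and the algorithm's independent randomness. Summing over $S$ gives $\mathbb E\,p_{S_\infty}=p$, so the last term is at most $p/f$.

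Take $f=K^{-2(1+N/M)}$. Then $(K+1)^Nf^M\to0$. Also $p/f\to0$, because $M,N\ge\ell^4$ and $C_0$ is large. ∎
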